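# Arbitrarily precise symbolic abstraction of linear systems with a fixed input quantizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound and near-complete symbolic models of unstable linear systems rely on a supervisory correction of the input, which is usually allowed to be analog. We ask whether the precision can be made arbitrarily small when the correction passes through the same uniform quantizer and hold as the input. The sampling period may grow, and precision is measured at sampling instants. For stabilizable systems whose input alphabet leaves room for the trimming, the only obstruction is arithmetic: an output whose pulse response is unbounded and summably close to the integers. If such an output exists, no countable model goes below a fixed precision. Otherwise every precision is attained by trimming $\lceil 26M\rceil$ quantizer levels, where $M$ is the product of the moduli of the unstable eigenvalues of the sampled system. For a single-input system $\dot x=Ax+Bu$ with a short enough hold time, one level suffices, and the obstruction occurs exactly when $0$ is a multiple eigenvalue of $A$. The proof extends the Pisot dichotomy of the Erdős–Joó–Komornik problem from numbers to matrices, at the cost of a larger bound on the digits.

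## 1 Introduction

Controller synthesis on a symbolic model is useful when the model meets three conditions.

1. *Proximity:* related states of the model and the system are close.
2. *Soundness:* the system can follow every move of the model.
3. *Completeness:* the model can follow every move of the system.

For unstable linear systems with bounded inputs, Adimoolam [1] relaxed the third condition by *trimming*: only inputs at some distance from the boundary of the input set need to be followed. The margin is spent on a supervisory correction that keeps the system near the model.

The systems that motivate [1] have quantized inputs. The proofs there concern an analog approximation, since trimming is defined only for open sets. The correction is then quantized heuristically in one example. However, a correction that is small enough to be proportional to the precision is eventually smaller than one quantum. This raises the question of our paper: *can the precision be made arbitrarily small while the quantizer, the hold time and the trimming all stay fixed?*

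### Related Work

Approximately bisimilar models of incrementally stable systems were constructed in [20]. Tabuada [23] replaced stability by stabilizability, using analog supervisory feedback. Liu [17] relaxed completeness by a disturbance margin. Fan and Tarraf [8] studied finite bisimulations of linear systems with finite alphabets, constructing them for stable systems.

Our question depends on whether the quantized system has a dense reachable set [3, 6]. Chitour and Piccoli [6] showed that a controllable system without stable modes has a dense reachable set for a suitably *chosen* finite control set. They also noted the role of Pisot numbers in dimension one.

For a *prescribed* uniform quantizer, the scalar problem is that of Erdős, Joó and Komornik. After work including [2, 4, 7], Feng [9] proved that for $\beta>1$ the sums $\sum d_k\beta^k$ with integers $|d_k|\le L$ are dense exactly when $\beta<L+1$ and $\beta$ is not a Pisot number. Results for one complex base appear in [10, 25]. We know of no corresponding criterion for matrices, where several inputs, Jordan blocks and eigenvalues on the unit circle can occur together.

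### Our approach

We trim the alphabet by a whole number of levels and never pass to an analog approximation.

- We show that the reachable set of a controllable system without stable modes, with sufficiently many digits, is dense exactly when there is no nonzero *Pisot output* (Theorem 5.3). For scalars, Feng's digit bound remains sharper than ours.
- For stabilizable systems with room for the trimming, we show that models of every precision exist exactly when there is no *unbounded* Pisot output (Result 6.3). They can be taken to be the grid models of [1], in suitable coordinates.
- For a single input, we express the condition through eigenvalues (Section 7). The double integrator fails it for every hold time, so the heuristic step of [1] cannot be justified in general.

The main step uses sumset inequalities to pass from discreteness of the reachable set for one alphabet to discreteness for all alphabets. Several ideas are borrowed. The use of disjoint time blocks and of even and odd times comes from the scalar theory [7]. Sumset methods for Meyer sets appear in [15]. The rounding lemma in the Appendix adapts Karingula and Lovett's proof [14] of the Komlós theorem of Guo, Fang and Lu [12].

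## 2 Quantized control systems and trimming of the alphabet

Consider $\dot x=Ax+Bu$ on $\mathbb R^n$. The input is held constant on intervals of length $h$ and takes values in $\mu U$, where $\mu>0$ and $U\subset\mathbb Z^m$ is finite. At multiples of $h$,
$$x_{k+1}=Fx_k+Gu_k,\qquad u_k\in U,\qquad F=e^{Ah},\quad G=\mu\int_0^he^{At}B\,dt .$$
We use only that $F$ is invertible. Let $g_1,\dots,g_m$ be the columns of $G$, and put $M=\prod_i\max(1,|\lambda_i|)$ over the eigenvalues of $F$. A word $u=(u_0,\dots,u_{N-1})$ moves $x$ to $F^Nx+\Gamma u$, where $\Gamma u=\sum_kF^{N-1-k}Gu_k$.

**Definition 2.1.** For an integer $\rho\ge0$, the *trimmed alphabet* is $U_{-\rho}=\{u\in U: u+\{-\rho,\dots,\rho\}^m\subset U\}$.

**Definition 2.2.** An *$(\epsilon,\rho)$-model of period $N$* is a transition system with a countable state set $Q$ and an output map $H:Q\to\mathbb R^n$, together with a relation between $\mathbb R^n$ and $Q$. Every $x$ must be related to some $q$, and every related pair $(x,q)$ must satisfy:

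1. *Proximity:* $\|x-H(q)\|\le\epsilon$.
2. *Soundness:* if $q\to q'$, some word in $U^N$ moves $x$ to a point related to $q'$.
3. *Near-completeness:* if a word in $(U_{-\rho})^N$ moves $x$ to $x'$, then $q\to q'$ for some $q'$ related to $x'$.

These are the properties claimed for the final model in the example of [1], with every input now quantized.

Write $\langle a\rangle$ for the distance from $a\in\mathbb R$ to $\mathbb Z$.

**Definition 2.3.** A real row vector $\xi$ is a *Pisot output* if
$$\sum_{k\ge0}\sum_{i=1}^m\langle\xi F^kg_i\rangle<\infty .$$
It is *bounded* or *unbounded* according to whether its pulse response $(\xi F^kG)_{k\ge0}$ is bounded.

## 3 Notation

We use the maximum norm, and $\mathrm{Ball}_R$ is the closed ball of radius $R$ about $0$. The letter $C$ denotes constants independent of $N$. For a finite set $S$ and an integer $a$, the set $aS$ is the $a$-fold sumset. For $D\subset\mathbb R$ put
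$$W_N(D)=\Big\{\sum_{k<N}F^kGd_k:\ d_k\in D^m\Big\}.$$
We write
$$Z_N=W_N([-1,1]),\qquad S_N=W_N(\{0,1\}),\qquad X_N^j=jS_N,$$
$$Y_N^j=X_N^j-X_N^j,\qquad Y^j=\bigcup_NY_N^j .$$
Thus $Y^j$ is the set reachable from $0$ with integer inputs of size at most $j$. The centre of $S_N$ is $c_N=\frac12\sum_{k<N}\sum_iF^kg_i$.

We use two published results.

**Sumset inequalities** (Plünnecke–Ruzsa and Ruzsa covering; see [24]). Let $X,S$ be finite nonempty subsets of an abelian group with $|X+S|\le K|X|$. Then $|aS-bS|\le K^{a+b}|X|$ for all $a,b\ge 1$. Moreover $S\subset X-X+\Theta$ for some set $\Theta$ with $|\Theta|\le K$.

**Meyer's theorem** ([18], with [16]). Let $\Lambda\subset\mathbb R^n$ be relatively dense, with $\Lambda-\Lambda$ uniformly discrete. For each $\alpha>0$, the row vectors $\xi$ with $\langle\xi y\rangle\le\alpha$ for all $y\in\Lambda$ form a relatively dense set.

## 4 Coarse control with finitely many levels

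Call $(F,G)$ *non-contracting* if it is controllable and all eigenvalues of $F$ have modulus at least $1$. We assume this in Sections 4 and 5.

No nonzero orbit $F^ky$ or $\xi F^k$ then tends to zero. Controllability gives
$$\|\xi F^k\|\le C\max_{0\le i<n}\|\xi F^{k+i}G\|. \tag{1}$$

The sets $Z_N$ are convex, symmetric and increasing. They satisfy $F^kZ_N\subset Z_{N+k}$, and $Z_n$ is a neighbourhood of $0$. Their union is $\mathbb R^n$. Otherwise some $\xi\ne0$ would be bounded on the union, so that $\sum_k\|\xi F^kG\|<\infty$, and (1) would give $\xi F^k\to0$. Hence every bounded set lies in $Z_N$ for all large $N$.

**Definition 4.1.** Let $j\ge1$. We say that *$j+1$ levels suffice* for $(F,G)$ if there are $\delta,R>0$ with
$$jc_N+\delta Z_N\subset X_N^j+\mathrm{Ball}_R\qquad\text{for all }N. \tag{2}$$

This asks only for a bounded error $R$, which may be large. For expanding $F$ it is related to the existence of interior points of self-affine sets [13].

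**Definition 4.2.** An integer $L\ge1$ is *admissible* if one of the following holds.

- **(A)** For some $j<L$, $j+1$ levels suffice for $(F,G)$.
- **(B)** Two levels suffice for $(F^2,G)$, and no two eigenvalues of $F$ are negatives of each other.

In case (B), inclusion (2) holds for $(F,G)$ with $j=1$. For even $N$, treat even and odd times separately. For odd $N$, apply $F$ to the inclusion for $N-1$ and enlarge $R$.

So an admissible $L$ always comes with a $j\le L$ satisfying (2). Admissibility passes to quotients by $F$-invariant subspaces.

**Proposition 4.3.** Every integer $L\ge26M$ is admissible. If $\log M\le4\cdot10^{-5}$ and no two eigenvalues of $F$ are negatives of each other, then $L=1$ is admissible.

*Proof.* Fix $s>1$ and $\sigma>\sqrt{M^2-1}$, and put
$$\kappa=s+\frac{\pi s^2\sigma}{s-1}.$$
We show that $j+1$ levels suffice whenever $2\kappa<j+2$. Controllability is not needed for this.

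For $0<\theta<1$ define the real power series
$$\gamma(z)=\sum_{k\ge0}\gamma_kz^k=\frac{\det(I-zF)}{D(z)},\qquad D(z)=\prod_i\big(1-\theta z/\bar\lambda_i\big).$$
On $|z|=1$ we have
$$|1-\lambda_iz|=|\lambda_i|\,|1-z/\bar\lambda_i|\le\tfrac{2|\lambda_i|}{1+\theta}\,|1-\theta z/\bar\lambda_i| .$$
Since $\gamma_0=1$, Parseval's identity gives $\sum_{k\ge1}\gamma_k^2\le\sigma^2$ when $\theta$ is close to $1$.

Fix a column $g$ of $G$ and real numbers $u_0,\dots,u_{N-1}$. Let $a_t\in\mathbb R^N$ have $k$-th entry $\gamma_{k-t}$ for $k>t$, and $0$ otherwise. Lemma A.1 of the Appendix gives $v_t\in[-s,s]$ such that every
$$w_t=u_t+v_t+\sum_{i<t}\gamma_{t-i}v_i$$
is an integer and $|w_t-u_t|\le\kappa$.

The error $\sum_tF^{N-1-t}g\,(w_t-u_t)$ is the coefficient of $z^{N-1}$ in
$$(I-zF)^{-1}g\,\gamma(z)v(z)=\frac{\operatorname{adj}(I-zF)\,g}{D(z)}\,v(z),\qquad v(z)=\sum_tv_tz^t.$$
The fraction has summable coefficients, because $D$ has no zero in the closed unit disc. So the error is bounded independently of $N$ and $u$.

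If $|u_t-j/2|\le\delta<j/2+1-\kappa$, then $w_t\in\{0,\dots,j\}$. Summing over the columns of $G$ proves (2).

For the first claim, take $s=2$ and $j=L-1$, and use
$$3+8\pi\sqrt{M^2-1}\le\sqrt{9+64\pi^2}\,M<26M .$$
For the second, apply the above to $F^2$ with $s=6/5$ and $j=1$. The requirement becomes $\pi\sqrt{M^4-1}<1/24$, and the left side is below $0.04$. ∎

**Remark 4.4.** Let $\gamma$ instead be any real polynomial multiple of $\det(I-zF)$ with $\gamma_0=1$. Rounding to the nearest integer at each step gives $|v_t|\le1/2$, so the same proof works with $\kappa=\frac12\sum_k|\gamma_k|$. This is the usual stability condition of sigma-delta quantization [11].

## 5 Density of the reachable set

**Lemma 5.1.**

1. If $\langle\xi y\rangle\le1/8$ for all $y\in F^NY^1$, for some $N$, then $\xi$ is a Pisot output.
2. If $\xi$ is a bounded Pisot output, then every $\xi F^kG$ has integer entries, and $\xi F^r=\xi$ for some $r\ge1$.

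*Proof.* 1. Give each vector $F^kg_i$ with $k\ge N$ a sign such that its image under $\xi$ has residue in $[0,1/8]$ modulo $1$. All partial sums of the signed vectors lie in $F^NY^1$. The partial sums of the residues therefore avoid $(1/8,1/4]$. They grow in steps of at most $1/8$, so they never exceed $1/8$.

2. By (1), the orbit $\xi F^k$ is bounded. Hence $\xi$ is a sum of complex left eigenvectors with unimodular eigenvalues, and $\xi F^{k_l}\to\xi$ along some sequence $k_l\to\infty$. Thus
$$\langle\xi F^kg_i\rangle=\lim_l\langle\xi F^{k+k_l}g_i\rangle=0 .$$
By (1), the row vectors with integer pulse response form a discrete set. So the orbit of $\xi$ is finite, and it is periodic because $F$ is invertible. ∎

**Proposition 5.2.** Let $L$ be admissible, and suppose that $0$ is an isolated point of $Y^L$. Then, for every $k$, each bounded subset of $Y^k$ is finite.

*Proof.* Choose $d>0$ with $Y^L\cap\mathrm{Ball}_d=\{0\}$. Distinct points of $X_N^L$ are then more than $d$ apart, and they lie in the dilate of $Z_N$ by $L$. A packing argument and (2) give, for $N\ge n$,
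$$|X_N^L|\le C\operatorname{vol}Z_N,\qquad \operatorname{vol}Z_N\le C|X_N^j| .$$
We claim that there is a $K\ge1$ such that, for arbitrarily large $N$,
$$|aS_N-bS_N|\le K^{4(a+b)}|X_N^j|\qquad(a,b\ge1). \tag{3}$$

In case (A) we have $X_N^j+S_N\subset X_N^L$. Thus $|X_N^j+S_N|\le K|X_N^j|$, and (3) follows from the first sumset inequality.

In case (B), let $P$ and $Z_N'$ be the sets $S_N$ and $Z_N$ formed for $(F^2,G)$. Then $S_{2N}=P+FP$ and $Z_{2N}=Z'_N+FZ_N'$.

Squaring is injective on the spectrum of $F$ and has nonzero derivative there. So $F$ is a real polynomial in $F^2$. The Cayley–Hamilton theorem gives $Z'_{N+1}\subset CZ_N'$ for $N\ge n$. These two facts imply $Z_{2N}\subset CZ'_N$. Using (2) for $(F^2,G)$, we obtain
$$|P+FP|\le C\operatorname{vol}Z_N'\le K|P|=K|FP| .$$
The sumset inequalities now give $|aP-bP|\le K^{a+b}|P|$ and $FP\subset P-P+\Theta$, with $|\Theta|\le K$. Hence
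$$aS_{2N}-bS_{2N}\subset(2a+b)P-(a+2b)P+a\Theta-b\Theta .$$
This proves (3) for even lengths, with $j=1$.

Finally, let $J\subset Y^k$ be finite with diameter at most $d$. Take $N$ satisfying (3) and $J\subset Y_N^k$. The sums $y+x$ with $y\in J$ and $x\in X_N^j$ are all distinct, by the choice of $d$. They lie in $(k+j)S_N-kS_N$. So $|J|\le K^{4(2k+j)}$, which proves the proposition. ∎

**Theorem 5.3.** Let $(F,G)$ be non-contracting, let $L$ be admissible, and put $Y=Y^L$.

1. If there is no unbounded Pisot output, then the Pisot outputs form a discrete group $\mathcal P$, and
$$\overline Y=F\overline Y=\{x:\ \xi x\in\mathbb Z\text{ for all }\xi\in\mathcal P\}.$$
2. The set $Y$ is dense if and only if $0$ is the only Pisot output.

*Proof.* 1. The closed symmetric sets $F^N\overline Y$ decrease with $N$. Put
$$\Omega=\bigcap_{N\ge0}F^N\overline Y,$$
so that $F\Omega=\Omega$. From $Y_N^L+F^NY\subset Y$ we get $\overline Y+\Omega\subset\overline Y$. Applying $F^N$ gives $F^N\overline Y+\Omega\subset F^N\overline Y$. Therefore $\Omega$ is a closed subgroup. By compactness,
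$$\mathcal K\text{ compact},\ \ \mathcal K\cap\Omega=\emptyset\quad\Longrightarrow\quad F^N\overline Y\cap(\mathcal K+\Omega)=\emptyset\ \text{ for large }N. \tag{4}$$
Let $V$ be the span of $\Omega$. It is $F$-invariant, and $V=\mathcal K_0+\Omega$ for some compact $\mathcal K_0$.

*We show that $V=\mathbb R^n$.* Suppose not. Pass to the pair induced on $\mathbb R^n/V$, keeping the same letters. It is non-contracting and $L$ is admissible for it.

The preimage of a compact set not containing $0$ has the form $\mathcal K+\Omega$ as in (4). So, in the quotient,
$$F^NY\text{ misses any given compact set not containing }0,\text{ for large }N. \tag{5}$$
Choose $N_0$ such that $F^NY$ misses $\{1\le\|x\|\le\|F\|\}$ for all $N\ge N_0$. If $y\in Y$ and $\|F^{N_0}y\|<1$, induction gives $\|F^Ny\|<1$ for all $N\ge N_0$. Then (5) gives $F^Ny\to0$, so $y=0$. Thus $0$ is isolated in $Y$.

The set $\Lambda=Y^j$ is relatively dense, by (2) and because the $Z_N$ exhaust the space. Proposition 5.2 applied to $Y^{4j}$ shows that $\Lambda-\Lambda=Y^{2j}$ is uniformly discrete. By Meyer's theorem and Lemma 5.1(1), the Pisot outputs of the quotient span its dual space.

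These outputs pull back to Pisot outputs of the original pair, so they are bounded. Lemma 5.1(2) now gives $F^r=I$ on the quotient for some $r\ge1$. A nonzero column of $G$ then lies in $F^{rk}Y$ for every $k$, contradicting (5). Hence $V=\mathbb R^n$.

*We identify $\Omega$.* The annihilator $\Omega^\perp=\{\xi:\xi\Omega\subset\mathbb Z\}$ is discrete, because $\Omega$ spans $\mathbb R^n$. For $\xi\in\Omega^\perp$, apply (4) to
$$\mathcal K=\{x\in\mathcal K_0:\langle\xi x\rangle\ge1/8\}.$$
Lemma 5.1(1) shows that $\xi$ is a Pisot output, so $\Omega^\perp\subset\mathcal P$.

By Lemma 5.1(2), every $\xi\in\mathcal P$ is integer-valued on $\overline Y\supset\Omega$. Hence $\mathcal P=\Omega^\perp$. Duality for closed subgroups gives $\overline Y\subset(\Omega^\perp)^\perp=\Omega$, and so $\overline Y=\Omega$.

2. If $0$ is the only Pisot output, part 1 gives density. If $\xi\ne0$ is a Pisot output, then for large $N$ the nonzero vector $\xi F^N$ satisfies $\langle\xi F^Ny\rangle\le1/8$ on $Y$. So $Y$ is not dense. ∎

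Theorem 5.3 concerns steering from $0$. A supervisor must steer every small initial error, in a common time and without using further levels.

**Corollary 5.4.** Under the assumptions of Theorem 5.3(1), put $\Omega=\overline Y$. There is an $r_0>0$ with the following property. For all $\alpha,b>0$ and all sufficiently large $N$, if
$$\|e\|\le r_0,\qquad\|e'\|\le b,\qquad e'-F^Ne\in\Omega,$$
then some $y\in Y_N^L$ satisfies $\|F^Ne+y-e'\|\le\alpha$.

*Proof.* Let $j,\delta,R$ be as in (2). Choose $r_0$ with $\mathrm{Ball}_{r_0}\subset\frac\delta2F^{-n}Z_n$. Then $F^Ne\in\frac\delta2Z_N$ for $N\ge n$.

Every $F^kY$ is dense in $\Omega$. We can therefore choose $y_1,\dots,y_t\in Y$ successively, using disjoint blocks of times, so that every point of $\Omega\cap\mathrm{Ball}_R$ is within $\alpha$ of some $y_i$. Let all these blocks lie in $[0,N_0)$.

Split the digits of $y_i$ into positive and negative parts, writing $y_i=y_i^+-y_i^-$. Put $z=\sum_iy_i^-$. Since the blocks are disjoint, $z$ and all $z+y_i$ lie in $X_{N_0}^L$.

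For $N>N_0$, use (2) to choose $x'\in X^j_{N-N_0}$ within $R$ of $jc_{N-N_0}$. Put $z'=F^{N_0}x'+z$. Then $z'$ and all $z'+y_i$ lie in $X_N^L$.

Since $c_N=F^{N_0}c_{N-N_0}+c_{N_0}$, the vector $z'-jc_N-e'$ is bounded independently of $N$. It thus lies in $\frac\delta2Z_N$ for large $N$. By (2),
$$F^Ne+z'-e'=x-\omega\qquad\text{with }x\in X_N^j,\ \ \|\omega\|\le R .$$
Here $\omega=x-z'+(e'-F^Ne)\in\Omega$, so $\|y_i-\omega\|\le\alpha$ for some $i$. Take $y=(z'+y_i)-x\in Y_N^L$. Then $F^Ne+y-e'=y_i-\omega$. ∎

## 6 The final symbolic model

Let $(F,G)$ now be stabilizable. Write $\mathbb R^n=E\oplus E_s$, where $E_s$ is the spectral subspace for $|\lambda|<1$ and $E$ is that for $|\lambda|\ge1$. Let $\Pi$ be the projection onto $E$ along $E_s$.

The pair $(F|_E,\Pi G)$ is non-contracting and has the same $M$. We call $L$ admissible if it is admissible for this pair. When $E=0$, every $L\ge1$ is admissible.

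**Theorem 6.1.** Let $(F,G)$ be stabilizable with no unbounded Pisot output, and let $L$ be admissible. For every $\epsilon>0$ there is an $(\epsilon,2L)$-model of some period $N$. In suitable linear coordinates, its states form a grid $\eta\mathbb Z^n$, its output map is the identity, and
$$q\to q'\iff\|F^Nq+\Gamma u-q'\|\le\eta/2\ \text{ for some }u\in(U_{-L})^N. \tag{6}$$

*Proof.* If $E=0$, take $p=0$, $r=1$ and zero corrections below. Otherwise apply Theorem 5.3 on $E$. Let $\xi_1,\dots,\xi_p$ be a basis of $\mathcal P$, extended by zero on $E_s$, and let $\Xi$ be the matrix with these rows. Then
$$\Omega=\{e\in E:\Xi e\in\mathbb Z^p\}.$$
By Lemma 5.1(2), the matrices $\Xi F^kG$ are integral, and $\Xi F^r=\Xi$ for some $r\ge1$.

Choose coordinates whose first $p$ entries are $\Xi x$ and whose first $p$ basis vectors lie in $E$. If $p=0$, the original coordinates will do. Since $\epsilon$ is arbitrary, we may use the maximum norm in these coordinates. We may also assume $\epsilon<1$ and $\|\Pi\|\epsilon\le r_0$.

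*The supervisor.* For $\|e\|\le\epsilon$ put $e^*=(\Xi e,0)\in E$. We find a multiple $N$ of $r$ and words $v(e)$ of length $N$, with entries in $\{-L,\dots,L\}$, such that
$$\|F^Ne+\Gamma v(e)-e^*\|\le\epsilon/2 . \tag{7}$$

Starting from $\|e\|\le1$, the $E_s$-component stays bounded under all words with such entries, whatever their length. Choose a multiple $N_2$ of $r$ such that $N_2$ further steps with zero input bring this component below $\epsilon/4$.

Apply Corollary 5.4 to $\Pi e$, with target $e'=F^{-N_2}e^*$, tolerance $\alpha=\epsilon/(4\|F^{N_2}\|)$, and length a large multiple $N_1$ of $r$. Its hypothesis holds because $\Xi e'=\Xi e=\Xi F^{N_1}\Pi e$. Appending $N_2$ zero inputs gives (7) with $N=N_1+N_2$.

The first $p$ coordinates of the vector in (7) are integers of size less than $1$. They are therefore zero.

*The grid.* Choose $\eta\le\epsilon$ with $1/\eta\in\mathbb N$. Relate $x$ and $q$ when $\|x-q\|\le\epsilon$. In (6), the first $p$ coordinates of the rounding error $\zeta=F^Nq+\Gamma u-q'$ lie in $\eta\mathbb Z$, so they vanish too. Consequently, for every $\|e\|\le\epsilon$,
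$$\|F^Ne+\Gamma v(e)\pm\zeta\|\le\epsilon . \tag{8}$$
Indeed, the first $p$ coordinates are those of $e$, and the others have size at most $\epsilon/2+\eta/2$.

*Soundness.* Suppose $q\to q'$ through $u\in(U_{-L})^N$. Apply $u+v(x-q)\in U^N$ at $x$. By (8), the resulting point is related to $q'$.

*Near-completeness.* Suppose $u\in(U_{-2L})^N$ moves $x$ to $x'$. Apply $u+v(q-x)\in(U_{-L})^N$ at $q$, and round to a nearest grid point $q'$. By (8), $q'$ is related to $x'$. ∎

**Theorem 6.2.** Suppose there is an unbounded Pisot output. Then there is an $\epsilon_0>0$, depending only on $F,G,U$, such that no $(\epsilon_0,\rho)$-model exists, for any period and any $\rho$ with $U_{-\rho}\ne\emptyset$.

*Proof.* Let $\xi$ be such an output, and let $\Delta$ be the diameter of $U$. Replacing $\xi$ by $\xi F^k$ for large $k$, we may assume that $\langle\xi y\rangle\le1/16$ for all $y\in Y^\Delta$. Choose $\epsilon_0$ such that $|\xi e|\le1/16$ whenever $\|e\|\le2\epsilon_0$.

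Suppose a model of period $N$ exists, and let $x,x'$ be related to the same $q$. Near-completeness gives an infinite run from $q$. By soundness, trajectories from both $x$ and $x'$ follow this run. So, for each $t$, some $y_t\in Y^\Delta$ satisfies
$$\|F^{tN}(x-x')+y_t\|\le2\epsilon_0 .$$
Hence $x-x'$ belongs to the closed set
$$\mathcal N=\{e:\ \langle\xi F^{tN}e\rangle\le1/8\text{ for all }t\ge0\}.$$

The frequencies $\xi F^{tN}$ are unbounded, while $\cos(2\pi\xi F^{tN}e)\ge1/\sqrt2$ on $\mathcal N$. Integrate over the intersection of $\mathcal N$ with a ball. The Riemann–Lebesgue lemma shows that this intersection has measure zero.

Thus each $q$ is related to a null set, and countably many null sets cannot cover $\mathbb R^n$. ∎

Theorems 6.1 and 6.2 answer our question.

**Result 6.3.** Let $(F,G)$ be stabilizable. Let $L$ be admissible, for instance $L=\lceil26M\rceil$, and suppose $U_{-2L}\ne\emptyset$. Then $(\epsilon,2L)$-models exist for every $\epsilon>0$, with a period depending on $\epsilon$, if and only if there is no unbounded Pisot output.

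**Remark 6.4.** For a single input, the order of the bound $26M$ cannot be improved in this statement. We use the standard data-rate argument [19].

Suppose a model exists, $U_{-\rho}\neq\emptyset$ and $M>1$. Some $q$ is related to a set that is not null. Fix an infinite run from $q$. Each point of that set follows the run for $t$ periods using one of $|U|^{tN}$ words. The projection of the set onto the spectral subspace for $|\lambda|>1$ therefore has outer measure at most $C(|U|/M)^{tN}$. This forces $|U|\ge M$.

For $U=\{-2L,\dots,2L\}$ we get $L\ge(M-1)/4$.

## 7 A criterion in terms of eigenvalues

We use three classical facts.

- If a power series with integer coefficients represents, near $0$, a quotient of two bounded analytic functions on the unit disc, then it is rational [5].
- The reduced denominator of such a rational series can be taken to have integer coefficients and constant term $1$ (Fatou's lemma).
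- An algebraic integer whose conjugates all have modulus at most $1$ is zero or a root of unity (Kronecker).

**Proposition 7.1.** If there is an unbounded Pisot output, then one of the following holds.

- **(i)** $F$ has an eigenvalue $\lambda$ with $|\lambda|>1$ that is an algebraic integer, and every conjugate of $\lambda$ of modulus at least $1$ is an eigenvalue of $F$.
- **(ii)** Some root of unity and all its conjugates are multiple eigenvalues of $F$.

For stabilizable systems with $m=1$, the converse holds.

*Proof.* Choose a column $g$ for which $\xi F^kg$ is unbounded. Write $\xi F^kg=a_k+b_k$ with $a_k\in\mathbb Z$ and $\sum_k|b_k|<\infty$. Then
$$\sum_ka_kz^k=\xi(I-zF)^{-1}g-\sum_kb_kz^k$$
is a quotient of bounded analytic functions, hence rational.

The series $\sum_kb_kz^k$ is then rational with summable coefficients, so it has no pole in the closed unit disc. The other two series thus have the same poles there, with the same orders.

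Unboundedness gives a pole $1/\lambda$ with $|\lambda|>1$, or a multiple pole $1/\lambda$ with $|\lambda|=1$. By Fatou's lemma, $\lambda$ is an algebraic integer, and all its conjugates give poles of $\sum_ka_kz^k$ of the same order. If some conjugate has modulus greater than $1$, we obtain (i). Otherwise Kronecker's theorem gives (ii).

Conversely, let $m=1$. By controllability on $E$, every real sequence satisfying the characteristic recurrence of $F|_E$ is a pulse response.

In case (i), take $\sum\lambda_i^k$ over the conjugates of modulus at least $1$. This sequence is unbounded, and it differs from the integer $\operatorname{Tr}\lambda^k$ by an exponentially small amount. In case (ii), take the unbounded integer sequence $k\operatorname{Tr}\lambda^k$. ∎

**Corollary 7.2.** Let $(A,B)$ be stabilizable. There is an $h_0>0$ such that the following hold for all $0<h<h_0$, all $\mu>0$ and all finite $U$ with $U_{-2}\ne\emptyset$.

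1. If $0$ is not a multiple eigenvalue of $A$, then $(\epsilon,2)$-models exist for every $\epsilon>0$.
2. If $0$ is a multiple eigenvalue of $A$ and $m=1$, then the conclusion of Theorem 6.2 holds.

*Proof.* Take $h$ so small that $h|\operatorname{Im}a|<\pi/3$ for every eigenvalue $a$ of $A$. Then $(F,G)$ is stabilizable, and no two eigenvalues of $F$ are negatives of each other. Since $M\to1$ as $h\to0$, Proposition 4.3 makes $L=1$ admissible for small $h$.

The conjugates of a root of unity sum to $0$ or $\pm1$. So every root of unity other than $1$ has a conjugate with real part at most $1/2$, and this conjugate is not an eigenvalue of $F$. Hence (ii) holds exactly when $0$ is a multiple eigenvalue of $A$.

In case (i), the minimal polynomial of $\lambda$ has Mahler measure in $(1,M]$. Here the Mahler measure is the product of the moduli of the roots outside the unit circle.

If the polynomial is not reciprocal, its measure exceeds $1.32$, by Smyth's theorem [22]. If it is reciprocal, its degree is at most $2n$. Only finitely many monic integer polynomials of such degree have measure at most $2$. So (i) is impossible once $M$ is close enough to $1$.

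Now apply Proposition 7.1 and Theorems 6.1 and 6.2. ∎

## 8 Example

The example of [1] has
$$A=\begin{pmatrix}0&1\\-1&2\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad h=0.01 .$$
The pair $(F,G)$ is controllable, and $F$ has the double eigenvalue $e^{0.01}$. This number is transcendental by Lindemann's theorem. By Proposition 7.1 there is no unbounded Pisot output.

The matrix $F^2$ has the double eigenvalue $\lambda=e^{0.02}$. The polynomial
$$\gamma(z)=1-\tfrac43\lambda z+\tfrac13\lambda^4z^4$$
has a double zero at $1/\lambda$, and $\sum_k|\gamma_k|<2.73<3$. By Remark 4.4, two levels suffice for $(F^2,G)$. So $L=1$ is admissible.

Suppose the alphabet consists of at least five consecutive levels. Removing just its highest and lowest level then gives sound grid models of every precision, each for a suitable period. These models follow every input that avoids the two highest and two lowest levels.

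With $h=\log2$, the same plant has the eigenvalue $2$ and satisfies (i). Its precision then has a positive lower bound for every finite alphabet. The same holds at every hold time for the double integrator $\ddot x=u$, which satisfies (ii), although it has no exponentially growing mode.

## 9 Conclusion

For a stabilizable linear system with a fixed uniform quantizer and room for the trimming, arbitrarily precise sound and near-complete models exist exactly when there is no unbounded Pisot output. The trimming can be chosen independently of the precision and bounded in terms of $M$ alone.

The proof gives no bound on the sampling period as a function of $\epsilon$. It also leaves open the least possible trimming for a given system.

## Appendix

The lemma below follows the splitting argument of [14], with a starting density as in [12, 21]. The change is that each coefficient must lie in a coset of $\mathbb Z$ that depends on the earlier coefficients.

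**Lemma A.1.** Let $s>1$ and $\sigma>0$. Let $a_1,\dots,a_N\in\mathbb R^d$ have Euclidean norm at most $\sigma$, and let $\phi_t:\mathbb R^{t-1}\to\mathbb R$ be arbitrary functions. Then there are
$$v_t\in[-s,s]\cap\big(\phi_t(v_1,\dots,v_{t-1})+\mathbb Z\big) \tag{9}$$
such that $\big\|\sum_tv_ta_t\big\|\le \omega:=\pi s^2\sigma/(s-1)$.

*Proof.* We first prove a more general claim. Let $f$ be a probability density with bounded support on $\mathbb R^d\times\{0,1\}^i$, and let $\bar f$ be its mean. Extend each $a_t$ by zeros, and suppose that
$$\|f(\cdot+2sa_t)-f\|_1\le2(1-1/s)\qquad(t\le N). \tag{10}$$
We claim that some $v$ satisfying (9) has $\bar f+\sum_tv_ta_t\in\operatorname{conv}\{f>0\}$.

We use induction on $N$, for all $i$ at once. For $N=0$, the mean lies in this convex hull. For $N\ge1$, put $a=a_N$ and add one binary coordinate:
$$f'(z,0)=\tfrac12\max\{f(z+sa),f(z-sa)\},$$
$$f'(z,1)=\tfrac12\min\{f(z+sa),f(z-sa)\}.$$
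Sorting two numbers does not increase $\ell^1$ distances. So the density $f'$ satisfies (10) for $t<N$. Its mean is $(\bar f,b)$, and (10) for $t=N$ gives $b\ge1/(2s)$.

By induction there are $v_1,\dots,v_{N-1}$ satisfying (9) and a convex combination
$$(z,b)=\sum_l\alpha_l(z_l,\beta_l),\qquad z=\bar f+\sum_{t<N}v_ta_t,\qquad f'(z_l,\beta_l)>0 .$$
If $\beta_l=0$, then $f$ is positive at one or both of the points $z_l\pm sa$. If $\beta_l=1$, it is positive at both. The terms of the second kind have total weight $b$.

It follows that $z+va\in\operatorname{conv}\{f>0\}$ for every $v$ in a closed subinterval of $[-s,s]$ of length $2sb\ge1$. This interval meets every coset of $\mathbb Z$. Choosing $v_N$ in it proves the claim.

Now take $f=\psi^2$, where
$$\psi(z)=\prod_k\omega^{-1/2}\cos\frac{\pi z_k}{2\omega}$$
on $[-\omega,\omega]^d$, and $\psi=0$ elsewhere. Then $\bar f=0$ and $\|\psi\|_2=1$. Also $\|\partial_w\psi\|_2=\pi|w|_2/(2\omega)$, because the mixed terms integrate to zero. By Cauchy–Schwarz,
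$$\|f(\cdot+w)-f\|_1\le2\|\psi(\cdot+w)-\psi\|_2\le\pi|w|_2/\omega .$$
For $w=2sa_t$ this gives (10). The claim then places $\sum_tv_ta_t$ in $[-\omega,\omega]^d$. ∎

## References

1. S. A. Adimoolam. Parametrization of completeness in symbolic abstraction of bounded input linear systems. arXiv:1402.3928, 2014.
2. S. Akiyama, V. Komornik. Discrete spectra and Pisot numbers. *J. Number Theory* 133, 2013.
3. A. Bicchi, A. Marigo, B. Piccoli. On the reachability of quantized control systems. *IEEE Trans. Automat. Control* 47, 2002.
4. Y. Bugeaud. On a property of Pisot numbers and related questions. *Acta Math. Hungar.* 73, 1996.
5. D. G. Cantor. Power series with integral coefficients. *Bull. Amer. Math. Soc.* 69, 1963.
6. Y. Chitour, B. Piccoli. Controllability for discrete systems with a finite control set. *Math. Control Signals Systems* 14, 2001.
7. P. Erdős, V. Komornik. Developments in non-integer bases. *Acta Math. Hungar.* 79, 1998.
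8. D. Fan, D. C. Tarraf. Finite uniform bisimulations for linear systems with finite input alphabets. arXiv:1510.04209.
9. D.-J. Feng. On the topology of polynomials with bounded integer coefficients. *J. Eur. Math. Soc.* 18, 2016.
10. C. Frougny, E. Pelantová. Two applications of the spectrum of numbers. arXiv:1512.04234.
11. C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56, 2003.
12. S. Guo, E. X. Fang, J. Lu. Vector balancing via directional total variation. arXiv:2609.11189.
13. K. G. Hare, N. Sidorov. Multidimensional self-affine sets: non-empty interior and the set of uniqueness. arXiv:1506.08714.
14. S. R. Karingula, S. Lovett. An elementary proof of the Komlós conjecture. arXiv:2609.20979.
15. J. Konieczny. Characterisation of Meyer sets via the Freiman–Ruzsa theorem. *J. Number Theory* 253, 2023.
16. J. C. Lagarias. Meyer's concept of quasicrystal and quasiregular sets. *Comm. Math. Phys.* 179, 1996.
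17. J. Liu. Robust abstractions for control synthesis: robustness equals realizability for linear-time properties. arXiv:1803.01387.
18. Y. Meyer. *Algebraic Numbers and Harmonic Analysis.* North-Holland, 1972.
19. G. N. Nair, R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.* 43, 2004.
20. G. Pola, A. Girard, P. Tabuada. Approximately bisimilar symbolic models for nonlinear control systems. *Automatica* 44, 2008.
21. G. Smirnov, R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107.
22. C. J. Smyth. On the product of the conjugates outside the unit circle of an algebraic integer. *Bull. London Math. Soc.* 3, 1971.
23. P. Tabuada. An approximate simulation approach to symbolic control. *IEEE Trans. Automat. Control* 53, 2008.
24. T. Tao, V. Vu. *Additive Combinatorics.* Cambridge University Press, 2006.
25. T. Zaïmi. On an approximation property of Pisot numbers II. *J. Théor. Nombres Bordeaux* 16, 2004.
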